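# TRANSITION FROM POISSON TO GUE STATISTICS WITH A ROUGH LEVEL DENSITY: THE RANGE OF VALIDITY OF THE KUNZ–SHAPIRO FORM FACTOR

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A weak chaotic perturbation creates correlations in a spectrum of independent levels. They are commonly detected as a dip of the spectral form factor below its Poisson value. The simplest model of this effect is the ensemble of Rosenzweig and Porter [1], which in the unitary case consists of the $N\times N$ hermitian matrices

$$H=A+V,\qquad A=\operatorname{diag}(a_1,\dots,a_N).\tag{1.1}$$

The $a_j$ are independent, with a common density $p$. The matrix $V$ is an independent GUE matrix with weight $\exp(-\operatorname{tr}V^2/2\sigma)$. Let $\lambda_k$ be the eigenvalues of $H$ and $Z(t)=\operatorname{tr}e^{itH}$. For $t,t'>0$ one defines

$$NC_N(t,t')=\mathbb E\sum_{k\ne l}e^{it\lambda_k-it'\lambda_l}-\mathbb EZ(t)\,\overline{\mathbb EZ(t')},\qquad K_N=1+C_N(t,t)=\frac1N\operatorname{Var}Z(t).\tag{1.2}$$

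$K_N$ is the connected form factor. For independent levels it is at most 1. The crossover to GUE statistics takes place on the scale

$$\sigma=\lambda^2/N^2,\qquad t=Ns+T/2,\qquad t'=Ns-T/2,\tag{1.3}$$

with $\lambda,s>0$ and $T$ real and fixed.

Brézin and Hikami [2] obtained exact formulae for a fixed $A$. The two-point function of the crossover was found by Pandey [3], and by Guhr and co-workers [4]. Kunz and Shapiro [5], referred to below as KS, averaged the formulae of [2] over $A$ and arrived at

$$\lim_{N\to\infty}C_N(t,t')=-\int dx\,p(x)\,e^{iTx}\,S\big(s/p(x),\lambda p(x)\big).\tag{1.4}$$

Here, with $\gamma=(8\pi\Lambda^4u^3)^{1/2}$,

$$S(u,\Lambda)=e^{-2\pi\Lambda^2u}\Big[-\frac2\gamma I_1(\gamma)e^{-\Lambda^2u^2}+\frac{u\gamma}{2\pi}\int_1^\infty dr\,(r^2-1)I_1(\gamma r)e^{-\Lambda^2u^2r^2}\Big].\tag{1.5}$$

They also showed that $S$ is positive, so that $K_N$ has a limit below 1.

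Both sides of (1.4) make sense for any density, and KS state no condition on $p$. Their derivation, however, takes the limit inside the integrals, and assumes that the Stieltjes transform of $p$ reaches its boundary values with an error $O(1/N)$. This leaves open for which densities the formula holds, and how large $K_N$ can be.

Later work has mostly concerned other scales. Kravtsov et al. [6] extended the KS calculation to other sizes of $\sigma$. Poisson statistics below the crossover [7] and Wigner–Dyson statistics above it [8] have been proved, under regularity assumptions on $A$. Counting statistics and eigenvectors above the crossover are studied in [9]. Cipolloni, Erdős and Henheik [10] have removed the regularity assumptions from the local laws, but these laws apply only above the level spacing. To our knowledge, neither of the two questions has been answered.

We answer both here. We prove (1.4) for every density with

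$$\int p\,\log_+^2p\;dx<\infty,\tag{1.6}$$

where $\log_+=\max(\log,0)$. No continuity or decay is needed. We then show that **this integrability condition cannot be weakened**. If $p$ violates (1.6) and $\lambda,s$ are given, then $K_N$ is unbounded for a Baire-generic rearrangement of $p$. Yet at $T=0$ the right side of (1.4) is the same for all rearrangements. We also show that, for fixed $\sigma t^2>0$ and large $N$, the supremum of $K_N$ over all densities is **of the exact order $\log^2N$**. Thus the bound by the Poisson value has no version uniform in $p$, even up to a constant factor.

The examples combine a sharp peak of the density with a nearby modulation of period $2\pi/t$. Intuitively, the modulation contributes coherently to $Z(t)$, and the random population of the peak shifts the phase of this contribution through level repulsion. The logarithm is of the same kind as the Lebesgue constant in the classical examples of divergent Fourier series [11], from which we also borrow the category argument.

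Throughout, $\operatorname{Cov}(X,Y)=\mathbb EX\bar Y-\mathbb EX\,\overline{\mathbb EY}$ and $\hat f(x)=\int f(v)e^{-ivx}dv$. The norm $\|\cdot\|$ is that of $L^2(\mathbb R)$. A prime on a quantity depending on $t$ means that $t$ is replaced by $t'$.

## 2. THE FORM FACTOR FOR A FIXED DIAGONAL MATRIX

Let $\langle\cdot\rangle$ be the average over $V$, and suppose first that the $a_j$ are distinct. We put

$$\tau=\sigma t,\qquad \eta=\frac\tau2,\qquad a_{kl}=a_k-a_l,\qquad z_k=e^{ita_k-\eta t}\prod_{j\ne k}\Big(1+\frac{i\tau}{a_{kj}}\Big).$$

The only input from random matrix theory is the following pair of finite $N$ formulae ([2], and Eqs. (2.11)–(2.13) of [5] with the sign of $t'$ reversed):

$$\langle Z(t)\rangle=\sum_kz_k,\qquad \Big\langle\sum_{k\ne l}e^{it\lambda_k-it'\lambda_l}\Big\rangle=\sum_{k,l}z_k\overline{z'_l}\Big[1-\frac{\tau\tau'}{(\tau-ia_{kl})(\tau'-ia_{kl})}\Big].\tag{2.1}$$

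The bracket vanishes for $k=l$.

In [2,5] these sums are written as contour integrals. We shall in effect place the contour on the line where the product in the integrand has modulus one. Define

$$b_a(x)=1+\frac{i\tau}{x-a-i\eta}=\frac{x-a+i\eta}{x-a-i\eta},\qquad \Theta_j=b_{a_1}\cdots b_{a_j}.\tag{2.2}$$

Then $|\Theta_j|=1$ on the real axis. Let $u_a(v)=e^{(ia-\eta)v}$ for $v\ge0$ and $u_a(v)=0$ otherwise, so that $b_a=1-\tau\hat u_a$. Starting from $\theta_0=0$, put

$$e_j=u_{a_j}-u_{a_j}*\theta_{j-1},\qquad \theta_j=\theta_{j-1}+\tau e_j.\tag{2.3}$$

By induction, $\hat\theta_j=1-\Theta_j$ and $\hat e_j=\hat u_{a_j}\Theta_{j-1}$. For $v\ge0$, the functions $\theta_j$ and $e_j$ are continuous in $v$ and in the $a$'s. They are bounded by a polynomial in $v$ times $e^{-\eta v}$, uniformly in the $a$'s. We write $\Theta=\Theta_N$ and $\theta=\theta_N$, both of which are symmetric in the $a$'s.

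The Appendix shows that

$$\|\Theta_j-1\|^2=2\pi j\tau,\qquad \int_0^\infty v|\theta|^2dv=N,\qquad \int_0^\infty\min(v,t)|\theta|^2dv\le N(1-e^{-\sigma t^2}).\tag{2.4}$$

Expanding $1-\Theta$ in partial fractions gives

$$\theta(t+\xi)=\tau e^{-\eta\xi}\sum_kz_ke^{ia_k\xi},\qquad \xi\ge-t.$$

In particular $\langle Z(t)\rangle=\theta(t)/\tau$. With $\delta=\eta-\eta'$ we also have

$$\frac1{(\tau-ia)(\tau'-ia)}=\int_0^\infty d\xi\,\frac{\sinh\delta\xi}{\delta}\,e^{-(\eta+\eta')\xi+ia\xi},$$

where the fraction means $\xi$ if $\delta=0$. The second average in (2.1) therefore equals $\theta(t)\overline{\theta'(t')}/\tau\tau'-Q$, with

$$Q=\int_0^\infty d\xi\,\frac{\sinh\delta\xi}{\delta}\,\theta(t+\xi)\,\overline{\theta'(t'+\xi)}.\tag{2.5}$$

By continuity this remains true when some $a_j$ coincide. Averaging over $A$ gives

$$NC_N(t,t')=\frac{\operatorname{Cov}(\theta(t),\theta'(t'))}{\tau\tau'}-\mathbb EQ.\tag{2.6}$$

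For $t=t'$, the second relation in (2.4) turns this into

$$NK_N=\frac{\operatorname{Var}\theta(t)}{\tau^2}+\mathbb E\int_0^\infty\min(v,t)\,|\theta(v)|^2dv.\tag{2.7}$$

Related integral formulae are known for $A=0$ [2] and for unitary Brownian motion started at the identity [12].

The last term of (2.7) is the average of the variance at fixed $A$, and by (2.4) it lies between $0$ and $N$. Any excess over the Poisson value must therefore come from the first term.

## 3. FLUCTUATIONS OF THE DIAGONAL. LOGARITHMIC UPPER AND LOWER BOUNDS

We shall use the Cauchy integral

$$Rg(a)=\frac1{2\pi i}\int\frac{g(x)\,dx}{x-a-i\eta}.\tag{3.1}$$

It multiplies the Fourier component $e^{i\xi x}$ of $g$ by $e^{-\eta\xi}1_{\xi>0}$, and is thus a self-adjoint contraction of $L^2$. If $\eta\to0$ and $g_N\to g$ in $L^2$, dominated convergence of the multipliers gives

$$\begin{aligned}\|R[e^{ivx}g_N]-e^{-y}e^{ivx}g\|&\to0&&\text{when } v\to+\infty,\ \eta v\to y,\\ \|R[e^{ivx}g_N]\|&\to0&&\text{when } v\to-\infty.\end{aligned}\tag{3.2}$$

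We also need a weighted estimate. $R$ is the Riesz projection followed by convolution with a Poisson kernel. By the theorem of M. Riesz [11], its norm on $L^r$ is at most $Cr$ for $r\ge2$. Hence, if $|g|\le2$,

$$\int|Rg|^{k+2}\le\big(C(k+2)\big)^{k+2}\,2^k\,\|g\|^2,\qquad k\ge0.$$

Summing with weights $c^k/k!$, for a small absolute constant $c>0$, we get $\int|Rg|^2e^{c|Rg|}\le C\|g\|^2$. Now let $q\ge0$ be a function and $L>0$ a number. At each point either $q\le Le^{c|Rg|}$ or $|Rg|\le c^{-1}\log_+(q/L)$. Therefore

$$\int q\,|Rg|^2\le CL\|g\|^2+C\int q\log_+^2(q/L)\qquad(|g|\le2).\tag{3.3}$$

We apply this to the dependence of $\theta$ on one level. For the moment the common law of the $a_j$ is arbitrary. By (2.3), for $v>0$,

$$\theta(v)=\theta_{N-1}(v)+\tau D(a_N),\qquad D(a)=e^{(ia-\eta)v}+R\big[e^{ivx}(\Theta_{N-1}-1)\big](a).\tag{3.4}$$

The average of $D(a)$ over $a_1,\dots,a_{N-1}$ is

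$$d(a)=e^{(ia-\eta)v}+R\big[e^{ivx}(m^{N-1}-1)\big](a),\tag{3.5}$$

where

$$m(x)=\mathbb E\,b_{a_1}(x)=1+i\tau G(x-i\eta),\qquad G(z)=\mathbb E\frac1{z-a_1}.$$

Note that $|m|\le1$, and that $\|m^{N-1}-1\|^2\le2\pi N\tau$ by (2.4).

The variables $\mathbb E[\theta(v)|a_j]-\mathbb E\theta(v)$ are projections of $\theta(v)-\mathbb E\theta(v)$ on orthogonal subspaces, so Bessel's inequality bounds the variance from below. For an upper bound we use the Efron–Stein inequality [13]. It states that a function $X$ of independent variables satisfies $\operatorname{Var}X\le\sum_j\mathbb E|X-X_j|^2$, whenever $X_j$ does not depend on the $j$-th variable. By symmetry the two inequalities give

$$\operatorname{Var}d(a_N)\le\frac{\operatorname{Var}\theta(v)}{N\tau^2}\le\mathbb E|D(a_N)|^2.\tag{3.6}$$

If the law has a density $p$, then (3.3) with $L=1/N\tau$ yields, uniformly in $v$,

$$\frac{\operatorname{Var}\theta(v)}{N\tau^2}\le C\Big(1+\int p\log_+^2(N\tau p)\Big).\tag{3.7}$$

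For an arbitrary law, split the integral in (3.4) at $|x-a|=N\tau$. Use $|\Theta_{N-1}-1|\le2$ inside, and the Schwarz inequality with (2.4) outside. This gives $|D|\le C\log N$ for $N\ge2$. By (2.7),

$$K_N\le C\log^2N,\tag{3.8}$$

with an absolute constant.

We now construct a law for which this order is reached. Rescaling $H$, we may take $t=1$, so that $\tau$ is the original value of $\sigma t^2$. In the construction, constants may depend on $\tau$, and $N$ is large.

Let $\mu_0$ give weight $1/3$ to each of the points $0$ and $-N$, and weight $1/3$ to the Cauchy density $N/\pi(a^2+N^2)$. For this law

$$m_0(x)=1+\frac{i\tau}3\Big(\frac1{x-i\eta}+\frac1{x+N-i\eta}+\frac1{x-i\eta-iN}\Big).\tag{3.9}$$

Fix a Schwartz function $\psi$ with $\int\psi=1$ and with $\hat\psi$ supported in $[-\frac12,\frac12]$. It is entire, and $\psi(x-i\eta)$ is again a Schwartz function of integral 1. Let $I=[\sqrt N,N]$ and

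$$f(a)=\frac\epsilon N\,e^{-ia}\int_I\psi(a-y)\,e^{i\varphi(y)}dy,$$

where the real function $\varphi$ will be chosen below. We have $|f(a)|\le C\epsilon/N$ everywhere, and $|f(a)|\le C\epsilon/a^2$ for $|a|>2N$. For a small fixed $\epsilon>0$, $|f|$ is therefore less than one third of the Cauchy density. Moreover $f$ contains only components $e^{-i\xi a}$ with $\frac12\le\xi\le\frac32$, so $\int f=0$. Hence

$$\mu_\zeta=\mu_0+\operatorname{Re}(\zeta f(a))\,da$$

is a probability law for every complex $|\zeta|\le1$.

For $\operatorname{Im}z<0$ one has $\int f(a)(z-a)^{-1}da=2\pi if(z)$, while the same integral of $\bar f$ vanishes. The function $m$ belonging to $\mu_\zeta$ is thus

$$m_\zeta(x)=m_0(x)-\pi\tau\zeta f(x-i\eta).$$

It does not involve $\bar\zeta$. Consequently $P(\zeta)=d(0)-d(-N)$, computed for $\mu_\zeta$ at $v=1$, is a polynomial in $\zeta$. By (3.5), its linear coefficient $P_1$ satisfies

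$$|P_1|=\frac{\epsilon\tau e^{-\eta}}2\,\frac{N-1}N\,\Big|\int_Ie^{i\varphi(y)}\widetilde W(y)\,dy\Big|,\tag{3.10}$$

where

$$\widetilde W(y)=\int W(x)\,\psi(x-y-i\eta)\,dx,\qquad W(x)=\frac{N\,m_0(x)^{N-2}}{(x-i\eta)(x+N-i\eta)}.$$

For $\sqrt N/2\le x\le2N$, Eq. (3.9) gives $\operatorname{Re}m_0\ge1-C/N$ and $|\partial_xm_0|\le C/x^2$. In this range, therefore,

$$|W(x)|\ge c/x,\qquad|\partial_xW(x)|\le CN/x^3.$$

On the whole line $|W|\le2/\eta$. Splitting the integral for $\widetilde W$ at $|x-y|=y/2$, we get $|\widetilde W(y)-W(y)|\le CN/y^3$ on $I$. Hence

$$\int_I|\widetilde W|\ge\frac c2\log N-C.$$

We choose $\varphi=-\arg\widetilde W$, and obtain $|P_1|\ge c\log N$ with a new $c>0$.

By Cauchy's inequality, $|P(\zeta)|\ge|P_1|$ for some $\zeta$ on the unit circle. The law $\mu_\zeta$ has atoms of weight $1/3$ at $0$ and $-N$, so (2.7) and (3.6) give

$$K_N\ge\operatorname{Var}d(a_N)\ge|P(\zeta)|^2/9.$$

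Finally, $Z(t)$ is bounded and continuous in $A$, so $K_N$ is weakly continuous in the law. At the cost of a factor 2, we may replace $\mu_\zeta$ by a smooth density of compact support.

Together with (3.8), this proves our first result. **For each fixed value of $\sigma t^2>0$ there is $c>0$ such that, for all large $N$,**

$$c\log^2N\le\sup_pK_N\le C\log^2N.\tag{3.11}$$

**The supremum may be taken over smooth densities of compact support, or over all laws. The constant $C$ is absolute.**

The density in this example depends on $N$. From now on the density is fixed.

## 4. THE SPECTRAL FORM FACTOR IN THE LARGE N LIMIT

In this section $p$ satisfies (1.6) and the scaling is (1.3). Constants may depend on $p,\lambda,s,T$. Both $N\tau$ and $N\tau'$ tend to $\kappa=\lambda^2s$. For $w>0$ and $n\ge0$, put

$$F(w,n)=\sum_{k\ge1}\frac{e^{-n}n^k}{k!}\,\frac{\kappa^kw^{k-1}e^{-\kappa w}}{(k-1)!},\qquad\Phi_T(w)=\frac1{2\pi}\int dx\,e^{iTx}F\big(w,2\pi\kappa p(x)\big).\tag{4.1}$$

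$F$ is a Poisson mixture of gamma densities, each bounded by $\kappa$. It follows that $F(w,0)=0$, $|\partial_nF|\le\kappa$ and $\int wF\,dw=n/\kappa$. Thus $\Phi_T(w)$ depends continuously on $p\in L^1$, and

$$\int_0^\infty w\,\Phi_0(w)\,dw=1.\tag{4.2}$$

The main step is to show that

$$N\operatorname{Cov}\big(\theta(v),\theta'(v')\big)\to\Phi_T(w)\qquad\text{when }v/N\to w>0,\quad v-v'=T.\tag{4.3}$$

About $\tau$ and $\tau'$, the proof uses only that $N\tau,N\tau'\to\kappa$.

Suppose first that $p$ is smooth with compact support. Then $G$ is continuous up to the real axis from either side, and $\operatorname{Im}G(x\mp i0)=\pm\pi p(x)$. Also $|G(z)|\le C\omega(\operatorname{Re}z)$, where $\omega(x)=1/(1+|x|)$. Write

$$M(x)=e^{i\kappa G(x-i0)},\qquad n(x)=2\pi\kappa p(x),\qquad\text{so that }|M|^2=e^{-n}.$$

The functions $m^N-1$ and $m^{N-1}-1$ tend pointwise to $M-1$ and are bounded by $C\omega$. They therefore converge in $L^2$.

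For fixed $N$ we have $\Theta-\mathbb E\Theta=O(x^{-2})$, uniformly in the $a$'s. Fourier inversion thus gives the absolutely convergent integral

$$\operatorname{Cov}\big(\theta(v),\theta'(v')\big)=\iint\frac{dx\,dx'}{(2\pi)^2}\,e^{ivx-iv'x'}\big[(m_2+\Gamma)^N-m_2^N\big].\tag{4.4}$$

Here $m_2=m(x)\overline{m'(x')}$, and $\Gamma=\operatorname{Cov}(b_{a_1}(x),b'_{a_1}(x'))$ is given by

$$\Gamma=\tau\tau'\Big[\frac{G(x'+i\eta')-G(x-i\eta)}{x-x'-i(\eta+\eta')}-G(x-i\eta)\,G(x'+i\eta')\Big].\tag{4.5}$$

The term of (4.4) linear in $\Gamma$ has to be treated separately. Since

$$\tau\big(d(a)-\mathbb Ed(a_N)\big)=-\frac1{2\pi}\int e^{ivx}m^{N-1}(b_a-m)\,dx,$$

this term equals $N\tau\tau'\operatorname{Cov}(d(a_N),d'(a_N))$. By (3.2),

$$d(a)-e^{-\kappa w/2}e^{iva}M(a)\to0\quad\text{in }L^2(p\,da),$$

and likewise for $d'$. Their means tend to zero by the Riemann–Lebesgue lemma. Hence $N$ times the linear term tends to $\kappa^2e^{-\kappa w}\int p\,e^{iTx}e^{-n}dx$. This is the term $k=1$ of $\Phi_T(w)$.

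For the remainder, put $x'=x-y/N$. From (4.5) and the inequality $\omega(x)\omega(x')\le(\omega(x)+\omega(x'))/(2+|x-x'|)$ we get

$$N|\Gamma|\le C\,\frac{\omega(x)+\omega(x')}{1+|y|},\qquad N\Gamma\to n(x)\,\frac{\kappa}{\kappa+iy}.$$

Both $m_2$ and $m_2+\Gamma$ lie in the closed unit disc, so Taylor's formula bounds the remainder by $N^2|\Gamma|^2/2$. We can therefore use dominated convergence, first in $x$ at fixed $y$, and then in $y$ with the majorant $C/(1+y^2)$. We find that $N$ times the contribution of the remainder tends to

$$\iint\frac{dx\,dy}{(2\pi)^2}\,e^{iTx+iwy}\sum_{k\ge2}\frac{e^{-n}n^k}{k!}\Big(\frac\kappa{\kappa+iy}\Big)^k.$$

The integrals over $y$ give the gamma densities in (4.1). This proves (4.3) for smooth $p$ of compact support. In this case $\mathbb E\theta$ converges in $L^2$, because its Fourier transform $1-m^N$ does. As $t\to\infty$, it follows that

$$\int_t^\infty|\mathbb E\theta(v)|^2dv\to0.\tag{4.6}$$

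Now let $p$ satisfy only (1.6). Take a smooth density $q$ of compact support, and put $\epsilon=\int|p-q|$. Choose independent pairs $(a_j,\tilde a_j)$ with marginals $p$ and $q$, coupled so that $a_j\ne\tilde a_j$ has probability $\epsilon/2$. A tilde will mark quantities built from the $\tilde a_j$.

If $J$ of the first $j$ pairs differ, we cancel the common unimodular factors and obtain $\|\Theta_j-\tilde\Theta_j\|^2\le8\pi\tau J$ from (2.4). Hence

$$\mathbb E\|\Theta_j-\tilde\Theta_j\|^2\le4\pi N\tau\epsilon,\qquad j\le N.\tag{4.7}$$

Since $\epsilon$ can be made arbitrarily small, (4.6) holds for $p$.

Next we apply the Efron–Stein inequality to the pairs. On the event $a_N=\tilde a_N$, the common value has density at most $p$, and

$$D-\tilde D=R\big[e^{ivx}(\Theta_{N-1}-\tilde\Theta_{N-1})\big].$$

Here we use (4.7) and (3.3) with a parameter $L\ge1$. On the complementary event, $a_N$ and $\tilde a_N$ have densities at most $|p-q|$. There we bound $D$ and $\tilde D$ separately, using (3.3) with the parameter $1/L$. The result, uniform in $v$ and in large $N$, is

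$$N\operatorname{Var}\big(\theta(v)-\tilde\theta(v)\big)\le C\Big[L\epsilon+\int p\log_+^2\frac pL+\frac1L+\int|p-q|\log_+^2\big(L|p-q|\big)\Big].\tag{4.8}$$

By (1.6), the two middle terms are small for large $L$. For that $L$, the other two are small if $q$ is obtained by truncating $p$ in height and in range, normalising and mollifying. This follows from (1.6) by dominated convergence. With (3.7), the Schwarz inequality and the continuity of $\Phi_T$ in $p$, we obtain (4.3) for $p$.

It remains to take the limit in (2.5), where $\delta=O(N^{-2})$. Fix $L>0$. For $\xi\le LN$ we have $\sinh(\delta\xi)/\delta=\xi(1+o(1))$, uniformly. The product of the means of $\theta$ and $\theta'$ contributes $o(N)$ on this range, by (4.6) and its primed version. The left side of (4.3) is uniformly bounded, by (3.7). So the part $\xi\le LN$ of $\mathbb EQ/N$ tends to

$$\int_s^{s+L}(w-s)\,\Phi_T(w)\,dw.$$

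The tail is controlled by comparing the exact sum rule in (2.4) with the limiting one, (4.2). Indeed, Fatou's lemma and (4.3) give

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\int_{LN}^\infty v|\theta|^2dv\le1-\int_0^Lw\,\Phi_0(w)\,dw,\tag{4.9}$$

and the right side tends to zero as $L\to\infty$.

To handle the growth of $\sinh\delta\xi$, observe that $e^{|\delta|v}\theta'(v)$ has Fourier transform $1-\Theta'(x+i|\delta|)$. On this shifted line each factor of $\Theta'$ has modulus at most $(\eta'+|\delta|)/(\eta'-|\delta|)=1+O(1/N)$. The derivative of each factor has $L^1$ norm $\pi\tau'/(\eta'-|\delta|)\le C$. Plancherel's formula then gives

$$\int_0^\infty ve^{2|\delta|v}|\theta'|^2dv\le\frac1{2\pi}\sup_x|1-\Theta'(x+i|\delta|)|\int|\partial_x\Theta'(x+i|\delta|)|\,dx\le CN.\tag{4.10}$$

Since $\sinh(\delta\xi)/\delta\le\xi e^{|\delta|\xi}$, the Schwarz inequality with (4.9) and (4.10) shows that the part $\xi>LN$ of $\mathbb EQ/N$ vanishes when $N\to\infty$ and then $L\to\infty$. From (2.6) we conclude that

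$$\lim_{N\to\infty}C_N(t,t')=\frac{\Phi_T(s)}{\kappa^2}-\int_s^\infty(w-s)\,\Phi_T(w)\,dw.\tag{4.11}$$

To identify the limit, put $u=s/p$ and $\Lambda=\lambda p$ at the points where $p>0$. The other points contribute nothing. Then $n=2\pi\Lambda^2u$, $\kappa s=\Lambda^2u^2$ and $4n\kappa s=\gamma^2$. The series (4.1) sums to

$$\frac1{2\pi}F(sr^2,n)=\kappa^2p\,\frac{2I_1(\gamma r)}{\gamma r}\,e^{-2\pi\Lambda^2u-\Lambda^2u^2r^2}.$$

Substituting $w=sr^2$ in (4.11), and using $4\kappa^2s^2/\gamma=u\gamma/2\pi$, we obtain the right side of (1.4).

This is our second result. **If $\int p\log_+^2p<\infty$, the formula (1.4) holds for all $\lambda,s>0$ and all real $T$.**

## 5. MORE SINGULAR DENSITIES. BREAKDOWN OF THE UNIVERSAL FORMULA

Suppose now that $\int p\log_+^2p=\infty$. A density $q$ is a rearrangement of $p$ if $|\{q>y\}|=|\{p>y\}|$ for all $y>0$, where $|\cdot|$ is Lebesgue measure. The set $\mathcal R$ of rearrangements is uniformly integrable and closed in $L^1$. In particular it is a complete metric space.

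Fix $\lambda,s>0$ and take $T=0$. Then $t=Ns$ and $\tau=\kappa/N$, and the number $\rho=e^{-\eta t}=e^{-\kappa s/2}$ does not depend on $N$. Each $K_N$ is continuous in the density, so the sets

$$\mathcal F_B=\{q\in\mathcal R:\ K_N\le B\text{ for all }N\}$$

are closed. We shall show that they have no interior points.

We first bound the function $d$ of (3.5), taken at $v=t$, for a density $q\in\mathcal F_B$. By (2.7) and (3.6), $\int q|d-\mathbb Ed|^2\le B$. The set $U=\{q>1\}$ has a measure in $(0,1)$ which depends only on $p$. On this set

$$\|d-\mathbb Ed\|_{L^2(U)}\le\sqrt B,\qquad\|d\|_{L^2(U)}\le1+\sqrt{2\pi\kappa}.$$

These two inequalities bound $|\mathbb Ed|$. Hence there is a constant $B_1$, depending only on $B,p,\kappa$, such that

$$\int q\,|d|^2\le B_1\qquad\text{for all }q\in\mathcal F_B\text{ and all }N.\tag{5.1}$$

Assume that $q$ is an interior point of $\mathcal F_B$. By uniform integrability, for small $\ell>0$, every member of $\mathcal R$ which differs from $q$ on a set of measure at most $6\ell$ belongs to $\mathcal F_B$. Since $q$ is unbounded, the set $\{2\le q\le\beta\}$ has positive measure for some finite $\beta$. We fix such an $\ell$, smaller than this measure and than $1/2$, with $s\ell/2\pi$ rational.

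We begin by building a peak to the left of the origin. The sets $E_k=\{2^k\le q<2^{k+1}\}$ satisfy

$$|E_k|\le2^{-k},\qquad\sum_{k\ge1}k^2\,2^k|E_k|=\infty.\tag{5.2}$$

Take $k_0$ with $2^{k_0}>\beta$ and $2^{1-k_0}\le\ell$, and take any $k_1>k_0$. For $k_0\le k\le k_1$, let $J_k\subset[-2^{1-k},-2^{-k}]$ be an interval of length $|E_k|$.

Any two subsets of the line of equal finite measure are related, up to null sets, by a measure-preserving bijection. We can therefore rearrange $q$ into a density $q_0$ with

$$q_0\le1\ \text{on }(0,\ell),\qquad2\le q_0\le\beta\ \text{on }(\ell,2\ell),\qquad2^k\le q_0<2^{k+1}\ \text{on }J_k.$$

The rearrangement involves only these intervals and the sets from which their values are taken. Their union has measure at most $6\ell$.

Next we build a modulation to the right of the origin. For $0<x<\ell$ put

$$h(x)=-h(x+\ell)=\tfrac12\big(q_0(x+\ell)-q_0(x)\big),$$

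and put $h=0$ outside $(0,2\ell)$. Then $\frac12\le h\le\frac\beta2$ on $(0,\ell)$.

Let $G_*$ be the Stieltjes transform of the density $q_*=q_0+h$. As for any integrable function [11], the boundary value $G_*(x-i0)$ exists almost everywhere and has imaginary part $\pi q_*(x)$. Put $M=e^{i\kappa G_*(x-i0)}$, so that $|M|=e^{-\pi\kappa q_*}$. Choose a real measurable function $\varphi$ of period $\ell$ such that

$$-Me^{-i\varphi}=|M|\quad\text{on }(0,\ell).\tag{5.3}$$

We keep only the infinitely many $N$ for which $t\ell\in2\pi\mathbb Z$, and define

$$q_N=q_*+h\,\chi(\alpha),\qquad\alpha(x)=tx+\varphi(x).\tag{5.4}$$

Here $\chi(\alpha)=1$ if $\cos\alpha\ge0$, and $\chi(\alpha)=-1$ otherwise. The function $\chi(\alpha)$ takes the same value at $x$ and at $x+\ell$. Where it is $-1$ we have $q_N=q_0$. Where it is $+1$, the values of $q_0$ at $x\in(0,\ell)$ and at $x+\ell$ are exchanged. Thus $q_N$ is a rearrangement, and by the choice of $\ell$ it lies in $\mathcal F_B$.

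Let $m_N$ and $d_N$ be the functions $m$ and $d$ for the density $q_N$ at size $N$. Since $h\chi$ is real,

$$N(m_N-1)=i\kappa\,G_*(x-i\eta)-2\pi\kappa\,\overline{R[h\chi(\alpha)]}.\tag{5.5}$$

The Fourier coefficients $\chi_k$ of $\chi$ are real, with $\chi_0=0$ and $\chi_1=2/\pi$. We claim that

$$\Big\|R[h\chi(\alpha)]-h\sum_{k\ge1}\chi_k\rho^ke^{ik\alpha}\Big\|\to0.\tag{5.6}$$

For each single harmonic this is (3.2). To control the tail of the series, note that

$$\int h^2\,Y(\alpha)\,dx\to\frac{\|h\|^2}{2\pi}\int_0^{2\pi}Y$$

for every Riemann integrable $Y$ of period $2\pi$. This holds for trigonometric polynomials by the Riemann–Lebesgue lemma, and in general by approximation from above and below. We take for $Y$ the squared difference between $\chi$ and a long partial sum of its Fourier series. Since $R$ is a contraction, (5.6) follows.

Passing to a subsequence, we may assume that the convergence in (5.6) holds almost everywhere. Then (5.5) gives

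$$m_N^{N-1}-M\exp\Big(-2\pi\kappa h\sum_{k\ge1}\chi_k\rho^ke^{-ik\alpha}\Big)\to0\tag{5.7}$$

almost everywhere, and both terms are uniformly bounded.

Because $\rho<1$, the exponential in (5.7) is a uniformly convergent power series in $e^{-i\alpha}$. Its coefficients are bounded functions of $x$, independent of $N$, and the linear coefficient is $-4\kappa\rho h$. Multiply by $e^{itx}$ and integrate against a bounded function of compact support. By the Riemann–Lebesgue lemma only the linear term survives. The functions $e^{itx}(m_N^{N-1}-1)$ are bounded in $L^2$, so they converge weakly in $L^2$ to

$$g=-4\kappa\rho\,h\,M\,e^{-i\varphi}.\tag{5.8}$$

By (5.3), $g\ge c_1=2\kappa\rho e^{-\pi\kappa\beta}$ on $(0,\ell)$. On $(\ell,2\ell)$ we have $|g|\le2\kappa\beta$, and elsewhere $g=0$.

The operator $R$ is self-adjoint and converges strongly as $\eta\to0$. The term $\rho e^{ita}$ in (3.5) tends weakly to zero on bounded sets. Hence $d_N$ converges weakly in $L^2(\bigcup J_k)$ to

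$$d_\infty(a)=\frac1{2\pi i}\int_0^{2\ell}\frac{g(x)\,dx}{x-a}.$$

For $a\in J_k$,

$$2\pi|d_\infty(a)|\ge c_1\log(2^{k-1}\ell)-2\kappa\beta.$$

If $k_0$ was taken large enough, this gives $|d_\infty|\ge c_2k$ on $J_k$. Both $k_0$ and $c_2>0$ can be chosen independently of $k_1$.

On $J_k$ we have $q_N=q_0\ge2^k$. The weak lower semicontinuity of the norm and (5.1) now yield

$$B_1\ge\liminf_{N\to\infty}\int q_N|d_N|^2\ge c_2^2\sum_{k=k_0}^{k_1}k^2\,2^k|E_k|.$$

For large $k_1$ this contradicts (5.2). Each $\mathcal F_B$ is therefore nowhere dense, and Baire's theorem gives the principal result of the paper.

**Let $p$ be a density with $\int p\log_+^2p=\infty$, and let $\lambda,s>0$. For all $q$ in a dense $G_\delta$ set of rearrangements of $p$, the ensemble with density $q$ satisfies**

$$\limsup_{N\to\infty}K_N=\infty\qquad(\sigma=\lambda^2/N^2,\ t=Ns).\tag{5.9}$$

**Together with Section 4, this shows that (1.4) holds for all rearrangements of a density $p$ if and only if $\int p\log_+^2p<\infty$.**

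One density can serve for many parameters. Intersecting the $G_\delta$ sets over a countable dense set of pairs $(\lambda,s)$, we find that a generic rearrangement satisfies (5.9) at all these pairs. Since each $K_N$ is continuous in $(\lambda,s)$, it then satisfies (5.9) on a dense $G_\delta$ subset of $(0,\infty)^2$. We do not know whether this subset can have positive measure. We also make no claim against the local two-point function at a fixed energy, since (5.9) concerns the form factor of the whole spectrum.

Finally, the breakdown is not caused by tails of the density. If $|\{p>0\}|\le2$, the proof applies unchanged to the rearrangements supported in $[-1,1]$. For example, take

$$p(x)=\frac2{x\log^3(1/x)},\qquad0<x<e^{-1}.$$

It has a rearrangement of compact support which satisfies (5.9), although $\int p\log_+^\nu p$ is finite for every $0<\nu<2$.

## Appendix

We prove the relations (2.4). Up to normalisation, the $\hat e_j$ are the classical Takenaka–Malmquist functions, and the computation is the usual energy balance for a chain of lossless filters.

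By (2.3), $e_j(0)=1$ and $\partial_ve_j=(ia_j-\eta)e_j-\theta_{j-1}$ for $v>0$. Therefore

$$|\theta_j|^2-|\theta_{j-1}|^2=\tau^2|e_j|^2+2\tau\operatorname{Re}(\bar e_j\theta_{j-1})=-\tau\,\partial_v|e_j|^2.$$

Summing over $j$ and integrating, we get

$$\int_v^\infty|\theta|^2=\tau\sum_{j=1}^N|e_j(v)|^2.\tag{A.1}$$

At $v=0$ this reads $\|\theta\|^2=N\tau$. As $N$ is arbitrary, Plancherel's formula gives the first relation.

Since $|\hat e_j|=|\hat u_{a_j}|$, we have $\|e_j\|^2=1/\tau$. Integrating (A.1) over $v>0$ gives the second relation.

For the third, we integrate (A.1) over $0<v<t$. On this interval $e_j$ is unchanged if $u_{a_j}$ is replaced in its definition by $u_{a_j}1_{[0,t]}$. The modified function has the same norm as $u_{a_j}1_{[0,t]}$, because $|\Theta_{j-1}|=1$. Hence $\tau\int_0^t|e_j|^2\le1-e^{-\tau t}$, and summing over $j$ completes the proof.
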